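# Sharp Bounds for Nearest Neighbor Moments and the Bias of the Gamma Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the bounds of Liitiäinen, Corona and Lendasse for the moments of nearest neighbor distances, and we settle their conjecture that the Gamma test has bias $O(M^{-3/n})$ for $M$ samples in $\mathbb R^n$. The moments are determined up to a remainder that is quadratic in the $L^2$ modulus of continuity of the density, and this order is exact for uniform densities. For the least squares Gamma test, we prove the conjecture in every dimension, with optimal smoothness exponents, and compute the leading constant. If the fit is constrained to nonnegative coefficients and the noise is Gaussian, the conjecture holds exactly when $n\ge5$.

## 1 Introduction

The accuracy of many nonparametric estimators is governed by the distances between neighboring sample points. Two examples are the Delta test [15] and the Gamma test [16], which estimate the variance of the noise in a regression model. Liitiäinen, Corona and Lendasse [9] bounded the $\alpha$-th moment of these distances above and below by multiples of $M^{-\alpha/n}$. They deduced that the Delta test has worst-case bias of order $M^{-2/n}$, and conjectured the bound $O(M^{-3/n})$ for the Gamma test.

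For smooth positive densities on convex bodies, the leading term of the moments is due to Evans, Jones and Schmidt [6]. The closest later work is [11], on deterministic bounds, and [12], which finds the first boundary correction for regular densities and domains. The Gamma test is known to be consistent [5, 14], and related nearest neighbor estimators are analyzed in [10, 17]. To our knowledge, the conjecture has remained open. Other variance estimators are faster in high dimension [1, 4], and we make no minimax claim for the two tests.

Our main results are Propositions 2.2 and 3.3. The first gives lower and upper bounds for the moments with the same leading term and a sharp remainder. It requires neither a continuous density nor a smooth boundary. The second proves the conjecture whenever the density and the gradient of the regression function have half a derivative in an $L^2$ sense, and no smaller exponent suffices. We also show that the best constant in the deterministic bound of [9] is given, asymptotically in the dimension, by the sphere packing density.

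Section 2 treats the moments and Section 3 the two estimators. Section 4 works out the two case studies of [9] and proves that the smoothness exponents are optimal.

## 2 Nearest neighbor distributions

Let $X_1,\dots,X_M$ be i.i.d. with a bounded density $p$ that vanishes outside a compact set $C\subset\mathbb R^n$. We write $N[i,j]$ for the index of the $j$-th nearest neighbor of $X_i$, and $d_{i,j}$ for its distance from $X_i$. Let $\lambda$ be Lebesgue measure, $V_n$ the volume of the unit ball, and $\omega_x(r)$ the probability of the open ball $B(x,r)$. Put

$$h=M^{-1/n},\qquad c_j(t)=\frac{\Gamma(j+t)}{\Gamma(j)},\qquad \mu_M(t)=\frac{\Gamma(M)}{V_n^{t}\,\Gamma(M+t)}\sim(V_nM)^{-t}.$$

Except in Subsection 2.2, neighbor ranks are fixed, $M$ is sufficiently large, and we assume that for some $c_0>0$

$$p(x)\ge c_0,\qquad \omega_x(r)\ge c_0V_nr^n\qquad(x\in C,\ 0<r\le\operatorname{diam}C).\tag{A}$$

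This holds for any density bounded below on a Lipschitz domain, and it also allows fractal boundaries. The letter $K$ denotes positive constants that do not depend on $M$ or on the variables of integration.

We measure the smoothness of a bounded, compactly supported function $u$ by

$$\Omega_u(r)=\sup_{\|z\|\le r}\int_{\mathbb R^n}\|u(x+z)-u(x)\|^2dx .$$

We always have $\Omega_u(r)\to0$ as $r\to0$, and $\Omega_u(tr)\le(1+t)^2\Omega_u(r)$. The condition $\Omega_u(r)=O(r)$ holds for functions of bounded variation, for Hölder functions of exponent $1/2$, and for their products.

### 2.1 A two-sided bound

We begin with a general inequality, in which first order terms cancel after integration.

**Proposition 2.1.** *Let $U=(u_1,\dots,u_m)$ be measurable and compactly supported, with values in a compact box. Let $H$ be a $C^2$ function on the box whose second partial derivatives are bounded by $L$. Given probability measures $\pi_l$ on $\{\|y\|\le r\}$, define $U^\pm$ by $u_l^\pm(x)=\int u_l(x\pm y)\,\pi_l(dy)$. Then*

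$$\Big|\int\big[H(U^+)+H(U^-)-2H(U)\big]dx\Big|\le 2mL\sum_l\Omega_{u_l}(r).$$

*Proof.* Expand $H$ about $U(x)$. Jensen's inequality gives $\int(u_l^\pm-u_l)^2\le\Omega_{u_l}(r)$, so the two quadratic remainders contribute at most $mL\sum_l\Omega_{u_l}(r)$. With $G_l=\partial_lH(U)$, the $l$-th linear term is the $\pi_l$-average of

$$\int G_l(x)\,[u_l(x+y)+u_l(x-y)-2u_l(x)]\,dx=-\int[G_l(x+y)-G_l(x)]\,[u_l(x+y)-u_l(x)]\,dx .$$

Here $|G_l(x+y)-G_l(x)|\le L\sum_i|u_i(x+y)-u_i(x)|$. By the Cauchy–Schwarz inequality, the linear terms also contribute at most $mL\sum_l\Omega_{u_l}(r)$. ∎

Let $\beta_j(u)=(M-1)\binom{M-2}{j-1}u^{j-1}(1-u)^{M-1-j}$ on $[0,1]$, and $\beta_j(u)=0$ for $u>1$. This is the Beta density of $\omega_{X_1}(d_{1,j})$ given $X_1$. Choosing the $j$-th neighbor and the $j-1$ closer points gives

$$E\,\phi(X_1,X_{N[1,j]})=\iint\phi(x,x+z)\,p(x)p(x+z)\,\beta_j(\omega_x(\|z\|))\,dx\,dz.\tag{1}$$

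Polar coordinates give, for $a>0$,

$$\int\|z\|^\alpha\,a\,\beta_j(aV_n\|z\|^n)\,dz=c_j(\alpha/n)\,\mu_M(\alpha/n)\,a^{-\alpha/n}.\tag{2}$$

Finally, $\beta_j$ is $C^2$ on $[0,\infty)$, and differentiation shows that

$$|\beta_j^{(l)}(u)|\le KM^{l+1}e^{-Mu/4},\qquad l=0,1,2.\tag{3}$$

**Proposition 2.2.** *For $\alpha>0$, define $\mathcal E$ by*

$$E[d_{i,j}^\alpha]=c_j(\alpha/n)\,\mu_M(\alpha/n)\int_Cp^{1-\alpha/n}dx+\mathcal E .$$

*Then $|\mathcal E|\le Kh^\alpha\Omega_p(h)$. If $p$ is uniform on $C$, then also $\mathcal E\ge K^{-1}h^\alpha\Omega_p(h)$.*

*Proof.* Write $r=\|z\|$. By (1) and (2), $\mathcal E=\frac12\int r^\alpha[J(z)+J(-z)]\,dz$, where

$$J(z)=\int\big[p(x)p(x+z)\beta_j(\omega_x(r))-p(x)^2\beta_j(p(x)V_nr^n)\big]dx .$$

Suppose first that $r\le\operatorname{diam}C$. Take $U=(p,p,p)$. Let $\pi_1,\pi_2$ be the unit masses at $0$ and $z$, and let $\pi_3$ be uniform on $B(0,r)$. Fix a smooth function $\chi$ that vanishes on $[0,c_0/2]$ and equals $1$ on $[c_0,\infty)$, and set

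$$H(u_1,u_2,u_3)=u_1u_2\,\chi(u_3)\,\beta_j(u_3V_nr^n).$$

By (A), the factor $\chi$ equals $1$ at $U(x)$ and $U^\pm(x)$ whenever $p(x)\ne0$. Hence $J(\pm z)=\int[H(U^\pm)-H(U)]\,dx$. By (3), the derivatives of $H$ up to order two are at most $KMe^{-Mr^n/K}$ on $[0,\|p\|_\infty]^3$. Proposition 2.1 yields

$$|J(z)+J(-z)|\le KMe^{-Mr^n/K}\,\Omega_p(r).\tag{4}$$

If $r>\operatorname{diam}C$, the first term of $J$ vanishes and $\Omega_p(r)=2\int p^2$, so (4) follows directly from (3). Integrating (4) with $\Omega_p(r)\le(1+r/h)^2\Omega_p(h)$ proves the upper bound.

Now let $p=a1_C$. Integration of the tail probabilities of $d_{1,j}$ gives

$$\mathcal E=a\int_C\int_0^\infty\alpha r^{\alpha-1}\int_{\omega_x(r)}^{aV_nr^n}\beta_j(u)\,du\,dr\,dx .$$

The inner interval has length $a\lambda(B(x,r)\setminus C)\ge0$. For $h\le r\le2h$, (A) implies that $\beta_j\ge M/K$ on this interval. With $T(y)=\lambda(C\triangle(C+y))$, it follows that

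$$\mathcal E\ge K^{-1}h^\alpha M\int_C\lambda(B(x,h)\setminus C)\,dx=(2K)^{-1}h^{\alpha}M\int_{\|y\|<h}T(y)\,dy .$$

For $\|z\|\le h$, average the inequality $T(z)\le T(y)+T(z-y)$ over $y\in B(z/2,h/2)$. This gives $\Omega_p(h)\le KM\int_{\|y\|<h}T(y)\,dy$, which completes the proof. ∎

For uniform densities, the leading term is the lower bound of [9, Proposition 2.2], so we have found the exact order of the gap in that bound. In particular, the gap is $O(M^{-(\alpha+1)/n})$ if and only if $C$ has finite perimeter.

### 2.2 Upper bounds for arbitrary points

For points in a ball of radius $D$ and $0<\alpha\le n$, the deterministic bound of [9] is $\frac1M\sum_id_{i,1}^\alpha\le(4D)^\alpha M^{-\alpha/n}$. The underlying volume argument, developed in [11], lowers the constant $4$ to $2$ for large $M$ and $\alpha<n$. Counting overlaps of balls as in [13] gives the $n$-th root of the kissing number instead, which is not known to be sharp. In the plane, the extremal density problem was solved by Fejes Tóth [7].

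Let $\Delta_n$ be the sphere packing density of $\mathbb R^n$. Then $\rho_n=2^n\Delta_n/V_n$ is the largest number of points per unit volume in a $1$-separated set, and periodic sets approach this value. Let $C_r$ be the $r$-neighborhood of $C$, and put

$$A_{n,\alpha}=\min\Big\{\frac n{n-\alpha},\ \big[e^2(1+(n+1)\ln n)\big]^{\alpha/n}\Big\}.$$

**Proposition 2.3.** *Let $0<\alpha\le n$ and $r>0$. Any $M>k$ points of $C$ satisfy*

$$\frac1M\sum_{i=1}^M\min(d_{i,k},r)^\alpha\le A_{n,\alpha}\Big(\frac{k\rho_n\lambda(C_r)}M\Big)^{\alpha/n}.\tag{5}$$

*If $\alpha<n$ and $\lambda(C)>0$, then, as $M\to\infty$, the supremum of $\frac1M\sum_id_{i,k}^\alpha$ over all configurations lies between $1-o(1)$ and $A_{n,\alpha}+o(1)$ times $(k\rho_n\lambda(C)/M)^{\alpha/n}$.*

*Proof.* If $S$ is a finite $t$-separated set and $G=\bigcup_{x\in S}B(x,t)$, then

$$|S|\,t^n\le\rho_n\lambda(G).\tag{6}$$

This follows from a known exchange argument of Betke, Henk and Wills and of Bezdek (see [3]), which we recall. Repeat $S$ along $L\mathbb Z^n$, with $L$ large. Take a random translate of a periodic $t$-separated set of density $\rho t^{-n}$, and add those of its points that lie outside the copies of $G$. The result is $t$-separated, so $|S|L^{-n}+\rho t^{-n}(1-\lambda(G)L^{-n})\le\rho_nt^{-n}$. Letting $\rho\uparrow\rho_n$ gives (6).

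Put $t_i=\min(d_{i,k},r)$ and discard the points with $t_i=0$. Each ball $B(X_i,t_i)$ contains at most $k-1$ other points. Greedy coloring in order of increasing $t_i$ therefore splits the points into $k$ classes, within each of which

$$\|X_i-X_l\|\ge\max(t_i,t_l)\qquad(i\neq l).\tag{7}$$

Let $W=k\rho_n\lambda(C_r)$. By (6), at most $W/t^n$ indices have $t_i\ge t$. Hence

$$\frac1M\sum_it_i^\alpha\le\int_0^\infty\alpha t^{\alpha-1}\min\Big(1,\frac W{Mt^n}\Big)dt=\frac n{n-\alpha}\Big(\frac WM\Big)^{\alpha/n}.$$

For the second constant, fix one class and let $q=1+1/n$. For $m\in\mathbb Z$, let $S_m$ consist of its indices with $q^{m+1}\le t_i<q^{m+2}$, and put $G_m=\bigcup_{i\in S_m}B(X_i,q^m)\subset C_r$. By (6), $\sum_{i\in S_m}t_i^n\le e^2\rho_n\lambda(G_m)$.

If $G_m$ meets $G_{m'}$ with $m'<m$, then (7) gives $q^{m+1}<q^m+q^{m'}$. Thus $q^{m-m'}<n$, and $m-m'<(n+1)\ln n$. No point therefore lies in more than $1+(n+1)\ln n$ of the sets $G_m$. Summing over $m$ and over the classes gives $\sum_it_i^n\le e^2(1+(n+1)\ln n)W$, and Jensen's inequality completes the proof of (5).

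At most $W/r^n$ distances exceed $r$, so removing the truncation costs $O(1/M)$. For $\alpha<n$, let $M\to\infty$ and then $r\to0$ to obtain the upper estimate of the supremum. For the lower estimate, take a periodic $t$-separated set of density $\rho t^{-n}$, with $\rho$ close to $\rho_n$ and $t$ defined by $\rho t^{-n}\lambda(C)=\lceil M/k\rceil$. Some translate has at least $\lceil M/k\rceil$ sites in $C$. Placing at most $k$ points at each site makes every $d_{i,k}\ge t$. ∎

For large $M$, the best replacement for the constant $4$ is therefore

$$2\Delta_n^{1/n}\big(1+O(n^{-1}\ln n)\big),$$

uniformly in $0<\alpha<n$. This is below $1.33$ in high dimension by [8]. Better packing bounds, such as [18], carry over directly.

## 3 Noise variance estimation

Let $Y_i=f(X_i)+\varepsilon_i$, where the noise is i.i.d., independent of the inputs, and has mean zero and variance $\sigma^2$. We assume that $f$ is Lipschitz on $\mathbb R^n$. Only its values on $C$ matter, so we take it to have compact support. Put $\Omega=\Omega_p+\Omega_{\nabla f}$ and

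$$\delta_j=\frac1M\sum_id_{i,j}^2,\qquad \gamma_j=\frac1{2M}\sum_i(Y_i-Y_{N[i,j]})^2,\qquad g_j=\frac1{2M}\sum_i\big(f(X_i)-f(X_{N[i,j]})\big)^2 .$$

Writing $X$ for the collection of inputs, we have $E[\gamma_j\mid X]=\sigma^2+g_j$.

Exact second order constants will be computed under a further hypothesis:

**(B)** $C$ is the closure of a bounded Lipschitz domain, $p$ agrees on $C$ with a $C^1$ function on $\mathbb R^n$, and $f$ is $C^2$.

This implies $\Omega(r)\le Kr$. We denote the outer unit normal by $\nu$ and surface measure by $dS$. Let $v(t)$ be the fraction of the unit ball on which the first coordinate is less than $t$, and put

$$I_n=\int_0^1\big(v(t)^{-3/n}-1\big)dt>0 .$$

### 3.1 Delta test and bias

The Delta test is $\gamma_1$, so its bias is the case $j=1$ of the following result.

**Proposition 3.1.** *Define $\mathcal E_j$ by*

$$E[g_j]=\frac{c_j(2/n)\,\mu_M(2/n)}{2n}\int_C\|\nabla f\|^2p^{1-2/n}dx+\mathcal E_j .$$

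*Then $|\mathcal E_j|\le Kh^2\Omega(h)$. Under (B),*

$$\mathcal E_j=\frac{c_j(3/n)\,I_n}{(V_nM)^{3/n}}\int_{\partial C}\Big(\frac{\|\nabla f\|^2}{2n}-\frac{(\partial_\nu f)^2}6\Big)p^{1-3/n}dS+o(h^3).\tag{8}$$

*Proof.* Write $z=r\theta$ with $\|\theta\|=1$. In the proof of Proposition 2.2, add the component $u_4=\theta\cdot\nabla f$, let $\pi_4$ be uniform on the segment $[0,z]$, and multiply $H$ by $u_4^2$. For almost every $x$,

$$(f(x\pm z)-f(x))^2=r^2u_4^\pm(x)^2,$$

and the average of $u_4^2$ over $\theta$ is $\|\nabla f\|^2/n$. Insert the factors $(u_4^+)^2$ and $u_4^2$ in the first and second terms of $J(z)$. Then $2\mathcal E_j=\frac12\int r^2[J(z)+J(-z)]\,dz$, and (4) holds with $\Omega$ in place of $\Omega_p$, by the same proof. This gives the first claim.

Assume (B) and substitute $z=h\zeta$, so that

$$\frac{2\mathcal E_j}{h^3}=\int\|\zeta\|^3\,\frac{J(h\zeta)+J(-h\zeta)}{2Mr}\,d\zeta,\qquad r=h\|\zeta\| .$$

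By (4), the integrand is dominated by $K\|\zeta\|^3e^{-\|\zeta\|^n/K}$. We find its limit for fixed $\zeta\ne0$.

Points $x\notin C$ contribute nothing. At points of $C$ farther than $r$ from $\partial C$, we have $U^\pm-U=O(r)$ and $U^++U^--2U=o(r)$ uniformly. These points contribute $o(Mr)$ to $J(z)+J(-z)$.

In the remaining layer, use a partition of unity and write $C$ locally as $\{x_n\le\varphi(x')\}$, with $\varphi$ Lipschitz. Substitute $x_n=\varphi(x')-rt\sqrt{1+\|\nabla\varphi(x')\|^2}$. Then $dx=r\,dt\,dS$, and $t$ stays bounded. At each point of differentiability of $\varphi$, the set $(C-x)/r$ converges to the half-space $\{y:y\cdot\nu\le t\}$. Also $\beta_j(u/M)/M\to\psi_j(u)=u^{j-1}e^{-u}/\Gamma(j)$ locally uniformly. By bounded convergence, the contribution of the layer to $J(h\zeta)/(Mr)$ tends to

$$\int_{\partial C}(\theta\cdot\nabla f)^2p^2\int_0^1\Big[1_{\{\theta\cdot\nu<t\}}\psi_j\big(pv(t)V_n\|\zeta\|^n\big)-\psi_j\big(pV_n\|\zeta\|^n\big)\Big]dt\,dS .$$

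Let $\langle\cdot\rangle$ denote the average over $\theta$. Integration in $\zeta$ shows that $2\mathcal E_j/h^3$ tends to

$$\frac{c_j(3/n)}{V_n^{3/n}}\int_{\partial C}p^{1-3/n}\int_0^1\Big[\frac{\langle(\theta\cdot\nabla f)^21_{\{\theta\cdot\nu<t\}}\rangle}{v(t)^{1+3/n}}-\frac{\|\nabla f\|^2}n\Big]dt\,dS .$$

For a fixed vector $\xi$, the divergence theorem for the field $(\xi\cdot y)\xi$ on $\{\|y\|<1,\ y\cdot\nu<t\}$ gives

$$n\,\langle(\theta\cdot\xi)^21_{\{\theta\cdot\nu<t\}}\rangle=\|\xi\|^2v(t)-(\xi\cdot\nu)^2\,t\,v'(t).$$

Integration by parts gives $\int_0^1tv'v^{-1-3/n}dt=nI_n/3$, and (8) follows. ∎

### 3.2 Gamma test and bias

Fix $k\ge2$. The Gamma test is the intercept $\hat a$ of the least squares line through the points $(\delta_j,\gamma_j)$, $1\le j\le k$. With bars denoting averages over $j$,

$$\hat a=\sum_jw_j(\delta)\gamma_j,\qquad w_j(x)=\frac1k-\frac{\bar x\,(x_j-\bar x)}{\sum_l(x_l-\bar x)^2}.$$

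The weights are invariant under scaling of $x$, and they satisfy $\sum_jw_j(x)=1$ and $\sum_jw_j(x)x_j=0$. Define

$$w^*=w\big(c_1(2/n),\dots,c_k(2/n)\big),\qquad\kappa(t)=\sum_jw_j^*c_j(t),\qquad b_*=\frac{\int_C\|\nabla f\|^2p^{1-2/n}}{2n\int_Cp^{1-2/n}}.$$

We shall use the fact that

$$\kappa(t)<0\qquad\text{for }t>2/n.\tag{9}$$

Indeed, a least squares intercept is a weighted average of the intercepts of the lines through pairs of data points. For the points $(c_j(2/n),c_j(t))$ all these intercepts are negative, because both $c_j(2/n)$ and $c_j(t)/c_j(2/n)$ increase strictly with $j$.

The weights $w_j(\delta)$ are random and unbounded, so we must control them before taking expectations. Below, $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Proposition 3.2.** *For every $q\ge2$,*

$$\|\delta_j-E\delta_j\|_q+\|g_j-Eg_j\|_q\le K_qh^2M^{-1/2}.\tag{10}$$

*Moreover, $\|w_j(\delta)-w_j^*\|_2\le K(\Omega_p(h)+M^{-1/2})$.*

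*Proof.* We use the classical fact that a point is among the $j$ nearest neighbors of at most $\tau_nj$ other points, where $\tau_n$ depends only on $n$ [13].

Let $F$ be $M\delta_j$ or $Mg_j$, and let $F^{(i)}$ be the same sum computed without $X_i$. Let $\mathcal I$ be the set of indices that have $X_1$ among their first $j$ neighbors. Then

$$|F-F^{(1)}|\le K\Big(d_{1,j}^2+\sum_{i\in\mathcal I}d_{i,j+1}^2\Big).$$

Exchangeability gives $E\sum_{i\in\mathcal I}d_{i,j+1}^{2q}=jE[d_{1,j+1}^{2q}]$. Since $|\mathcal I|\le\tau_nj$, Proposition 2.2 yields $\|F-F^{(1)}\|_q\le K_qh^2$. As $F^{(i)}$ does not depend on $X_i$, the $i$-th Doob martingale difference of $F$ has norm at most $2\|F-F^{(i)}\|_q$. Burkholder's inequality now gives (10).

Put $\tilde\delta=\delta/(\mu_M(2/n)\int_Cp^{1-2/n})$. By Proposition 2.2 and (10),

$$\|\tilde\delta_j-c_j(2/n)\|_2\le K(\Omega_p(h)+M^{-1/2}).$$

The map $w$ is Lipschitz on a fixed neighborhood of $(c_j(2/n))_j$. By (10), the probability that $\tilde\delta$ lies outside this neighborhood decays faster than any power of $M$. By the Cauchy–Schwarz inequality, it remains to bound $E|w_j(\delta)|^4$ by some power of $M$.

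We have $|w_j(\delta)|\le1+K/(\delta_2-\delta_1)$. If $\delta_2-\delta_1\le\eta$, then $0\le d_{i,2}^2-d_{i,1}^2\le M\eta$ for every $i$. Each index belongs to a bounded number of the triples $(i,N[i,1],N[i,2])$, so there are ten pairwise disjoint such triples. For fixed distinct indices $i,l,m$,

$$P\big(0\le\|X_i-X_m\|^2-\|X_i-X_l\|^2\le M\eta\big)\le K\sqrt{M\eta},$$

because $X_m$ must lie in a shell of width at most $\sqrt{M\eta}$. Independence and a union bound over the at most $M^{30}$ lists of disjoint triples give $P(\delta_2-\delta_1\le\eta)\le KM^{35}\eta^5$. Hence $E(\delta_2-\delta_1)^{-4}\le KM^{35}$. ∎

We can now prove Conjecture 3.1 of [9] for the least squares test.

**Proposition 3.3.** *For all $n\ge1$ and $k\ge2$,*

$$|E\hat a-\sigma^2|\le Kh^2\big(\Omega(h)+M^{-1}\big).$$

*In particular, if $\Omega(r)=O(r^s)$ with $0<s\le1$, the bias is $O(M^{-(2+s)/n})$. For $s=1$ it is $O(M^{-3/n})$. Under (B) and for $n\ge2$,*

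$$\lim_{M\to\infty}(V_nM)^{3/n}(E\hat a-\sigma^2)=\kappa(3/n)\,I_n\int_{\partial C}\Big(\frac{\|\nabla f\|^2}{2n}-\frac{(\partial_\nu f)^2}6-\frac{2b_*}3\Big)p^{1-3/n}dS.\tag{11}$$

*Proof.* By Proposition 3.2, $\hat a$ is integrable. Let $R_j=g_j-b_*\delta_j$. The two identities for the weights give

$$E\hat a-\sigma^2=\sum_jE[w_j(\delta)R_j].$$

The leading terms of Propositions 2.2 and 3.1 cancel in $ER_j$, so $|ER_j|\le Kh^2\Omega(h)$. By (10), $\|R_j\|_2\le Kh^2(\Omega(h)+M^{-1/2})$. Applying the Cauchy–Schwarz inequality to $(w_j(\delta)-w_j^*)R_j$, we obtain

$$E\hat a-\sigma^2=\sum_jw_j^*\,ER_j+O\big(h^2\Omega(h)^2+h^2M^{-1}\big).\tag{12}$$

This proves the upper bounds, since $M^{-1}\le h$.

Under (B) and for $n\ge2$, the remainder in (12) is $o(h^3)$. Observe that $\delta_j$ is twice the sum of the statistics $g_j$ formed from the $n$ coordinate functions. By (8), the second order term of $E\delta_j$ is therefore

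$$\tfrac23\,c_j(3/n)\,I_n\,(V_nM)^{-3/n}\int_{\partial C}p^{1-3/n}dS .$$

Substituting this and (8) into (12) gives (11). ∎

The order $M^{-3/n}$ is attained. By (9), the limit (11) is positive whenever $f$ is nonconstant on $C$ and its gradient vanishes on $\partial C$.

The boundary term can also be removed by fixed weights, in the manner of weighted entropy estimators [2]. The functions $c_j(t)/c_1(t)$, $j=1,2,3$, form a basis of the quadratic polynomials. Choose $a_1,a_2,a_3$ with $\sum_ja_jc_j(t)/c_1(t)=(1-nt/2)(1-nt/3)$. Under (B), Proposition 3.1 shows that $\sum_ja_j\gamma_j$ has bias $o(M^{-3/n})$.

### 3.3 Positivity constraints and bias

The formulation in [9] restricts the intercept and the slope to be positive. Let $\hat a_+$ be the intercept that minimizes $\sum_j(\gamma_j-a-b\delta_j)^2$ over $a,b\ge0$, where we allow zero so that the minimum exists. The constraints change the answer in low dimension.

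**Proposition 3.4.** *Suppose that $\Omega(r)=O(r)$, that $b_*>0$, and that the noise is Gaussian with $\sigma>0$. If $n\ge5$, then $E\hat a_+-E\hat a$ decays faster than any power of $M$. If $n\le4$, then*

$$K^{-1}M^{-1/2}\le\sigma^2-E\hat a_+\le KM^{-1/2}.$$

*Thus $\hat a_+$ has bias $O(M^{-3/n})$ if and only if $n\ge5$.*

*Proof.* Put $s_j=1/k-w_j(\delta)$ and $Z=\sum_js_j\gamma_j$. Then $Z$ is $\bar\delta$ times the unconstrained slope, and $\hat a+Z=\bar\gamma\ge0$. If $Z<0$, then $\hat a_+=\bar\gamma$. If $\hat a<0$, then $\hat a_+=0$. Hence, with $x^-=\max(-x,0)$,

$$\hat a_+=\hat a+\hat a^--Z^-.\tag{13}$$

Write $\gamma_j=Y^TQ_jY$, where $2MQ_j$ is the Laplacian of the $j$-th neighbor multigraph. Its degrees are bounded, so the eigenvalues of $Q_j$ lie in $[0,K/M]$. With $\mathbf f=(f(X_i))_i$,

$$\gamma_j-\sigma^2-g_j=(\varepsilon^TQ_j\varepsilon-\sigma^2)+2\varepsilon^TQ_j\mathbf f .$$

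Given $X$, the two terms on the right have $L^q$ norms at most $K_qM^{-1/2}$ and $K_q(g_j/M)^{1/2}$.

Let $\mathcal G$ be the event that all $\delta_j/h^2$ and $g_j/h^2$ are within a small fixed distance of the limits of their means. By Proposition 3.2, its complement contributes less than any power of $M$ to $E\hat a^-$ and $EZ^-$. On $\mathcal G$ the weights are bounded and $E[\hat a\mid X]\ge\sigma^2/2$. Since $\sum_js_j\delta_j=\bar\delta$ and $b_*>0$, we also have $h^2/K\le E[Z\mid X]\le Kh^2$ there.

A variable $V$ with mean $m>0$ satisfies $EV^-\le m^{1-q}E|V-m|^q$. It follows that $E\hat a^-$ decays faster than any power of $M$, and that on $\mathcal G$

$$E[Z^-\mid X]\le K_qh^2\,(M^{-1/2}/h^2)^q .$$

This proves the claim for $n\ge5$.

Let $n\le4$, so that $h^2\le M^{-1/2}$. The conditional variance bound gives $EZ^-\le KM^{-1/2}$. For the converse, put $Q=\sum_js_jQ_j$, which has trace zero. We have

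$$-\sum_{i<l}Q_{il}\|X_i-X_l\|^2=\tfrac12\sum_js_j\delta_j=\bar\delta/2 .$$

By the Cauchy–Schwarz inequality, $\bar\delta^2/4\le\operatorname{tr}(Q^2)\sum_{i}\sum_{j\le k}d_{i,j}^4$. By Markov's inequality, with probability at least $1/2$ the event $\mathcal G$ occurs and the double sum is at most $KMh^4$.

For such inputs, $\operatorname{tr}(Q^2)\ge1/(KM)$ and all eigenvalues of $Q$ are $O(1/M)$. After diagonalization, Lyapunov's theorem shows that $\varepsilon^TQ\varepsilon$ is asymptotically normal, uniformly over these inputs, with mean zero and standard deviation of order $M^{-1/2}$. The rest of $Z$ consists of its conditional mean, which is $O(M^{-1/2})$, and a term of conditional $L^2$ norm $o(M^{-1/2})$. Thus $P(Z<-M^{-1/2})\ge1/K$. The claim follows from (13) and Proposition 3.3, because $M^{-3/n}=o(M^{-1/2})$. ∎

## 4 Case studies

The two models simulated in [9] have uniform inputs on $[0,1]^n$, and both can now be treated analytically.

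In the first, $n=3$ and $f(x)=\xi\cdot x$ is linear. The symmetries of the cube preserve both $\delta$ and the law of the sample, and averaging $(\xi\cdot z)^2$ over them gives $\|\xi\|^2\|z\|^2/n$. Hence $E[R_j\mid\delta]=0$, and $\hat a$ is exactly unbiased. By Proposition 3.4, $\hat a_+$ has negative bias of order $M^{-1/2}$.

In the second, $n=5$ and

$$f(x)=\sin2\pi x_1\sin2\pi x_2+\sin2\pi x_3\sin2\pi x_4+\sin2\pi x_5 .$$

Here $b_*=3\pi^2/5$, $\int_{\partial C}\|\nabla f\|^2dS=64\pi^2$ and $\int_{\partial C}(\partial_\nu f)^2dS=24\pi^2$. The integral in (11) equals $-8\pi^2/5$. Both versions of the test therefore have bias asymptotic to

$$\tfrac85\pi^2\,|\kappa(3/5)|\,I_5\,(V_5M)^{-3/5},$$

which confirms the power law fitted in [9].

Two further examples show that neither smoothness exponent in Proposition 3.3 can be lowered.

**Proposition 4.1.** *Let $n\ge1$, $k\ge2$ and $0<s<1$. In each of the following settings there is a model satisfying (A) and $\Omega(r)=O(r^s)$ for which $\limsup_M M^{(2+s)/n}(E\hat a-\sigma^2)>0$:*

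1. *$f$ is infinitely differentiable and $p$ is uniform on its support.*
2. *$p$ is uniform on $[0,1]^n$ and $\nabla f$ is Hölder continuous with exponent $s/2$.*

*Proof.* Put $t=(2+s)/n$ and $e_j(M)=ER_j=O(M^{-t})$. We first show that it suffices to arrange

$$e_1(M)\le-M^{-t}/K\qquad\text{for all large }M.\tag{14}$$

Deleting one of $X_2,\dots,X_M$ at random gives the usual recurrence for order statistics,

$$j\,[e_{j+1}(M)-e_j(M)]=(M-1)\,[e_j(M-1)-e_j(M)].$$

Let $\Sigma_j=\sum_{M_0\le M\le L}M^{t-1}e_j(M)$, with $M_0$ large and fixed. Summation by parts gives $j(\Sigma_{j+1}-\Sigma_j)=t\Sigma_j+O(1)$ as $L\to\infty$. Hence $\Sigma_j=\Sigma_1c_j(t)/c_1(t)+O(1)$. By (9) and (14),

$$\sum_jw_j^*\Sigma_j=\frac{\kappa(t)}{c_1(t)}\Sigma_1+O(1)\ge K^{-1}\ln L$$

for large $L$. Thus $\limsup_M M^t\sum_jw_j^*e_j(M)>0$, and (12) gives the claim.

*First setting.* On the line, place intervals of lengths $\ell_m=m^{-1/(1-s)}$ from left to right, with a gap of length $\ell_m$ after the $m$-th. Let $C$ be the product of the closure of their union with $[0,1]^{n-1}$. Each gap is comparable in length to both adjacent intervals, so (A) holds. Up to constants, $\Omega_p(r)$ lies between $r\,\#\{m:\ell_m\ge r\}$ and $r+\sum_m\min(\ell_m,r)$. It is therefore of exact order $r^s$.

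Choose a ball $B(x_0,3\eta)\subset C$ and a smooth $f\ne0$ supported in $B(x_0,\eta)$. In formula (1) for $Eg_1$, the region $\|z\|\ge\eta$ contributes an exponentially small amount. For $\|z\|<\eta$, the integrand is unchanged if $C$ is replaced by the ball of the same volume centered at $x_0$. Hence $\mathcal E_1=O(h^3)$ by Proposition 3.1. The remainder in $E\delta_1$ is at least $h^{2+s}/K$ by Proposition 2.2. Since $b_*>0$, (14) follows.

*Second setting.* Take

$$f(x)=\sum_{m\ge1}2^{-m(1+s/2)}\cos(2^{m+1}\pi x_1),$$

with a smooth cutoff away from the cube. Its gradient is a Weierstrass series with Hölder exponent $s/2$. In (1) we may use the series without the cutoff. Replace $p(x+z)\beta_1(\omega_x(\|z\|))$ by $\beta_1(V_n\|z\|^n)$. This affects only points within $\|z\|$ of the boundary, so it costs $O(h^3)$ by (3). Parseval's identity then gives

$$\mathcal E_1=\sum_m2^{-m(2+s)}\int\big[\sin^2(2^m\pi z_1)-(2^m\pi z_1)^2\big]\beta_1(V_n\|z\|^n)\,dz+O(h^3).$$

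Every term of the sum is negative, and the one with $1\le2^mh<2$ is at most $-h^{2+s}/K$. The remainder in $E\delta_1$ is $O(h^3)$, so (14) holds. ∎

## 5 Conclusion

Under (A), nearest neighbor moments differ from their leading term by an amount quadratic in the $L^2$ modulus of continuity of the density. The same cancellation proves the conjectured bias bound for the least squares Gamma test, with optimal smoothness exponents. For smooth models in dimension $n\ge2$, the leading bias is an explicit boundary integral. With positivity constraints and Gaussian noise, the bound holds exactly for $n\ge5$. We have not treated densities that tend to zero on their support, and we do not know whether the factor $A_{n,\alpha}$ in the deterministic bound can be replaced by one.
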